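# A Threshold for Superlinear Convergence of Proximal BFGS Methods at Degenerate Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the BFGS method on the Moreau-Yosida regularization of a convex function when strict complementarity fails. With one degenerate constraint the gradient has the form $Ax+(a^Tx)_+a$, which is semismooth but not differentiable at the solution. We show that the behavior of unit steps changes at $\delta:=a^TA^{-1}a=1$. Start with the matrix $A$ at any point of a sector that adjoins the kink on its steep side. In every dimension $n\ge2$, convergence is Q-superlinear if $\delta\le1$, although the iterates cross the kink infinitely often. It is only linear if $1<\delta\le\delta_1$, for some constant $\delta_1>1$. The linear behavior survives small changes of the initial matrix and small second-order errors in the gradient. So does the superlinear behavior when $n=2$. With exact line searches, one kink in the plane gives termination in four steps. On $\frac12\|x\|^2+\frac\delta2\|x_+\|^2$, however, for every $\delta>0$, BFGS with exact line searches and the identity as initial matrix converges only linearly from every point with coordinates of both signs.

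**Key words.** proximal point, BFGS method, semismoothness, strict complementarity, superlinear convergence.

**AMS subject classifications.** 65K05, 90C25, 90C53

## 1 Introduction

Let $f$ be a closed proper convex function on $\Re^n$ and let $\mu>0$. Its Moreau-Yosida regularization

$$F(x):=\min\{f(y)+\tfrac12\mu\|y-x\|^2\mid y\in\Re^n\} \tag{1.1}$$

has the same minimizers as $f$. The gradient of $F$ is the Lipschitz map $G(x)=\mu(x-p(x))$, where $p(x)$ attains the minimum in (1.1). A proximal BFGS method takes steps

$$x_{k+1}=x_k-\tau_kH_kv_k, \tag{1.2}$$

where $v_k$ equals or approximates $G(x_k)$. With $s_k=x_{k+1}-x_k$ and $y_k=v_{k+1}-v_k$, the matrix $H_k=B_k^{-1}$ is updated by

$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{y_k^Ts_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{y_k^Ts_k}\Big)+\frac{s_ks_k^T}{y_k^Ts_k}. \tag{1.3}$$

Chen and Fukushima [3] globalized this iteration by a residual test and a line search on $f$. For strongly convex $f$ and accurate proximal points, they gave two results on superlinear convergence. One allows $G$ to be merely semismooth at the solution, as in the generalized Newton method [15], but assumes $\mathrm{dist}(B_k,\partial G(x_k))\to0$. The other extends the Dennis-Moré characterization [6], which suits secant updates, but assumes that $G$ is strongly differentiable there. The superlinear convergence theorems for BFGS in [1, 2, 11] also use hypotheses that make $G$ differentiable at the solution.

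Differentiability is lost as soon as one active constraint has a zero multiplier. Ip and Kyparisis [8] studied quasi-Newton methods for B-differentiable equations, and Kojima and Shindo [9] handled piecewise smooth equations by keeping a separate matrix for each piece. In one variable, Griewank [7] showed that the secant method can be only R-linear on a Lipschitz equation, while Potra, Qi and Sun [12] obtained superlinear convergence for semismooth equations. Linearly convergent BFGS runs are known for objectives whose gradient is discontinuous [4, 10], and such objectives can even cause failure [16]. These results leave a question between the two theorems of [3]: What does the ordinary BFGS update do when a single constraint is degenerate?

We show that the answer depends on the size of the kink. Place the solution at the origin and suppose that

$$G(x)=Ax+(a^Tx)_+a+O(\|x\|^2),\qquad \delta:=a^TA^{-1}a>0, \tag{1.4}$$

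where $A$ is symmetric positive definite and $t_+=\max\{t,0\}$. Consider unit steps started near the hyperplane $a^Tx=0$, on its positive side, with $B_0$ at or near $A$. The signs of $a^Tx_k$ follow the pattern $+,-,-$, and each round multiplies the angle to the hyperplane by approximately $\delta$.

For $\delta\le1$ this angle tends to zero and convergence is Q-superlinear, although neither hypothesis of [3] holds. We prove this in the plane, and in every dimension when $B_0=A$ and (1.4) has no remainder. For $\delta$ slightly above one the angle stays away from zero. Convergence is then only linear, on an open set of initial pairs $(x_0,B_0)$ in every dimension $n\ge2$. Thus semismoothness cannot replace differentiability in the convergence theory of BFGS. For a quadratic program, $\delta=1$ corresponds to one critical value of $\mu$.

Exact line searches behave differently. One kink in the plane gives finite termination, whatever its size, while two kinks of any size can force linear convergence.

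We follow Powell [13, 14] in reducing planar BFGS runs to explicit recurrences. Cycles of rescaled iterates have been used to construct examples in [4, 5, 10, 16]. To our knowledge, the threshold has not been observed before.

## 2 The model and a three-step cycle

This section derives (1.4) for a degenerate quadratic problem and computes three BFGS steps near the kink.

**Proposition 2.1** *Let $f(x)=\frac12x^TQx+(b^Tx)_+$, where $Q$ is symmetric positive definite and $b\ne0$. Put $R=(Q+\mu I)^{-1}$. Near the origin, (1.4) holds without remainder, with*

$$A=\mu QR,\qquad a=\frac{\mu Rb}{\sqrt{b^TRb}},\qquad \delta=\frac{b^TQ^{-1}b}{b^TRb}-1.$$

*There is a unique $\mu^*$ such that $\delta\le1$ exactly when $\mu\le\mu^*$. It lies between the extreme eigenvalues of $Q$.*

**Proof:** Near the origin, the optimality condition for (1.1) is solved by $p(x)=R(\mu x-\lambda b)$ with $\lambda=\mu(b^TRx)_+/b^TRb\in[0,1]$. This gives $A$ and $a$. The formula for $\delta$ follows from $\mu RQ^{-1}=Q^{-1}-R$. It increases strictly from $0$ to $\infty$ with $\mu$. Finally, $R\succeq\frac12Q^{-1}$ if $\mu\le\lambda_{\min}(Q)$, and the reverse inequality holds if $\mu\ge\lambda_{\max}(Q)$. ∎

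The same formulas hold globally if the term $(b^Tx)_+$ is replaced by the constraint $b^Tx\le0$.

The iteration (1.2)–(1.3) is invariant under linear changes of variables. We may therefore take $A=I$ and $a=\sqrt\delta\,e_1$, and all norms below refer to these coordinates. Write $x=(t,u)\in\Re\times\Re^{n-1}$ and

$$G_0(x):=(t+\delta t_+,\,u),\qquad \kappa:=1+\delta.$$

When $t>0$ and $u\neq0$, we call $\alpha(x):=t/\|u\|$ the *tilt* of $x$. In Sections 2 and 3 we assume

$$\tau_k=1,\qquad \|v_k-G_0(x_k)\|\le L\|x_k\|^2. \tag{2.1}$$

The constant $L\geq0$ covers both the remainder in (1.4) and inexact proximal points. For example, by [3, (2.14)] it covers the accuracy $\epsilon_k=O(\|G(x_k)\|^4)$ in the cutting-plane procedure of that paper.

Formula (1.3) gives

$$H_{k+1}y_k=s_k,\qquad H_{k+1}z=H_kz-\frac{y_k^TH_kz}{y_k^Ts_k}\,s_k\quad\text{for }z\perp s_k. \tag{2.2}$$

Hence $K_k:=H_k-I$ satisfies

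$$K_{k+1}y_k=s_k-y_k,\qquad z^TK_{k+1}z=z^TK_kz\quad\text{for }z\perp s_k. \tag{2.3}$$

In the plane these conditions determine $K_{k+1}$. If $H_0=I$ and $L=0$, the run stays in the span of $e_1$ and $x_0$. It is the planar BFGS run there, and $H_k$ remains the identity on the orthogonal complement.

For $m\in\Re^3$ put

$$K(\alpha,m):=\begin{pmatrix}\alpha^4m_1&\alpha^3m_2\\ \alpha^3m_2&\alpha^4m_3\end{pmatrix},\qquad m^*:=\Big(\frac{(\delta+2)^2}{\delta^3}-\frac{4\kappa}{\delta},\ -1,\ \frac{2\kappa}{\delta}\Big).$$

**Lemma 2.1** *Let $n=2$, let $\delta$ range over a compact set $J\subset(0,\infty)$, and let $\Lambda\geq1$. Suppose that $x_0$ is a positive multiple of $(\alpha,1)$ and*

$$K_0=K(\alpha,m),\qquad \|m\|_\infty\le\Lambda,\qquad L\|x_0\|\le\alpha^8.$$

*For small $\alpha>0$, the next three updates have $y_i^Ts_i>0$, and $t_1,t_2<0$. Moreover, $x_3$ is a positive multiple of $(\alpha',1)$ and $K_3=K(\alpha',m')$, where*

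$$\alpha'=\delta\alpha-\Big(2\kappa^2\delta+\frac{m_3+\kappa m_2}{\delta}\Big)\alpha^3+O(\alpha^5),\qquad m'=m^*+O(\alpha^2). \tag{2.4}$$

*Up to factors $1+O(\alpha^2)$,*

$$\frac{\|x_1\|}{\|x_0\|}=\delta\alpha,\qquad \frac{\|x_2\|}{\|x_1\|}=\delta\alpha,\qquad \frac{\|x_3\|}{\|x_2\|}=\delta\alpha^2. \tag{2.5}$$

*Also $K_1,K_2=O(\alpha)$. All constants depend only on $J$ and $\Lambda$.*

**Proof:** Scale so that $x_0=(\alpha,1)$. The iterates computed below decrease in norm, so each $v_i$ equals $G_0(x_i)+O(\alpha^8\|x_i\|)$.

We use the following calculation twice. Let $\xi,\zeta,d=O(\alpha)$, and let a bounded symmetric matrix $K$ satisfy

$$K(\zeta,1)^T=-de_1+O(\alpha^8),\qquad (1,-\xi)K(1,-\xi)^T=\omega.$$

Elimination gives, with errors $O(\alpha^8)$,

$$(1+\xi\zeta)^2K^{11}=\omega-\xi d(2+\xi\zeta),\qquad K^{12}=-d-\zeta K^{11},\qquad K^{22}=-\zeta K^{12}. \tag{2.6}$$

*First step.* From $v_0=(\kappa\alpha,1)+O(\alpha^8)$ and $x_1=x_0-v_0-K_0v_0$ we get $x_1=\gamma(-1,\eta)$, where

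$$\gamma=\delta\alpha+O(\alpha^3),\qquad \eta=-\frac{m_3+\kappa m_2}{\delta}\alpha^3+O(\alpha^5).$$

Thus $t_1<0$ and $s_0=-\ell(\xi,1)$, with $\ell=1+O(\alpha^4)$ and $\xi=\kappa\alpha+O(\alpha^3)$. Furthermore,

$$y_0=s_0-\delta\alpha e_1+O(\alpha^8)=-\ell(\zeta,1)+O(\alpha^8),$$

where $\zeta=\xi+d$ and $d=\delta\alpha/\ell=\delta\alpha+O(\alpha^5)$. By (2.3), we can apply (2.6) to $K_1$ with $\omega=(1,-\xi)K_0(1,-\xi)^T=O(\alpha^4)$. We obtain

$$K_1^{11}=-2\xi d+O(\alpha^4),\qquad K_1^{12}=-d+2\xi\zeta d+O(\alpha^5),\qquad K_1^{22}=\zeta d+O(\alpha^4).$$

*Second step.* Since $t_1<0$,

$$x_2=-K_1x_1+O(\alpha^8\gamma)=\gamma\big(-2\xi d+O(\alpha^4),\ -d+2\xi\zeta d+O(\alpha^5)\big).$$

So $t_2<0$. The step $s_1=x_2-x_1$ is orthogonal to $z=(\hat\alpha,1)$, where

$$\hat\alpha=\frac{d-2\xi\zeta d+\eta}{1-2\xi d}+O(\alpha^5)=d-2\xi^2d+\eta+O(\alpha^5). \tag{2.7}$$

Both endpoints are on the negative side, so $y_1=s_1+O(\alpha^8\|s_1\|)$. By (2.3), $K_2=\lambda zz^T+O(\alpha^8)$ with

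$$\lambda=\frac{z^TK_1z}{\|z\|^4}=\zeta d-2d^2+O(\alpha^4)=d(\xi-d)+O(\alpha^4)=\delta\alpha^2+O(\alpha^4).$$

*Third step.* Now $x_3=-\lambda(z^Tx_2)z+O(\alpha^8\|x_2\|)$. Therefore

$$x_3=\delta^3\alpha^4(1+O(\alpha^2))\,(\alpha',1),\qquad \alpha'=\hat\alpha+O(\alpha^6).$$

This proves (2.5) and, by (2.7), the first part of (2.4).

We have $s_2=\ell'(\xi',1)$, with $\ell'=\delta^2\alpha^2(1+O(\alpha^2))$ and $\xi'=2\kappa\alpha+O(\alpha^3)$. Since $t_3>0$,

$$y_2=\ell'\big((\xi'+d',1)+O(\alpha^8)\big),\qquad d'=\delta t_3/\ell'=\delta^3\alpha^3+O(\alpha^5).$$

Apply (2.6) to $K_3$, with

$$\omega=\lambda(\hat\alpha-\xi')^2+O(\alpha^8)=\delta(\delta+2)^2\alpha^4+O(\alpha^6).$$

The result is

$$K_3^{11}=\big(\delta(\delta+2)^2-4\kappa\delta^3\big)\alpha^4+O(\alpha^6),$$

$$K_3^{12}=-\delta^3\alpha^3+O(\alpha^5),\qquad K_3^{22}=2\kappa\delta^3\alpha^4+O(\alpha^6).$$

Dividing by the appropriate powers of $\alpha'$ gives $m'=m^*+O(\alpha^2)$. In each of the three steps $y_i=s_i+O(\alpha\|s_i\|)$, so $y_i^Ts_i>0$. ∎

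## 3 Superlinear and linear convergence

We now iterate Lemma 2.1. Write $\alpha_j:=\alpha(x_{3j})$. In the plane, a reflection allows us to assume $u_0>0$.

**Lemma 3.1** *There is $\delta_1>1$ such that, for each $\delta\in(0,\delta_1]$, some $\bar\alpha>0$ has the following property. If $n=2$ and*

$$0<\alpha_0\le\bar\alpha,\qquad \|H_0-I\|\le\alpha_0^4,\qquad L\|x_0\|\le\alpha_0^8, \tag{3.1}$$

*then Lemma 2.1 applies to every cycle, and:*

*(i) if $\delta<1$, then $\log\alpha_j=j\log\delta+O(1)$;*

*(ii) if $\delta=1$, then $j\alpha_j^2\to1/20$;*

*(iii) if $\delta>1$, then $\alpha_j\ge\min\{\alpha_0/2,\sqrt{(\delta-1)/11}\}$ for all $j$, and*

$$\frac{\delta-1}{11}\le\liminf_{j\to\infty}\alpha_j^2\le\limsup_{j\to\infty}\alpha_j^2\le\frac{\delta-1}{9}.$$

*One $\bar\alpha$ serves for all $\delta\in[1,\delta_1]$. By reducing $\bar\alpha$ and $\delta_1-1$, we can make $\sup_j\alpha_j$ as small as we wish.*

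**Proof:** Take $J=\{\delta\}$ if $\delta<1$, and $J=[1,2]$ otherwise. Let $\Lambda=1+\max_J\|m^*\|_\infty$. For all $\alpha$ up to a sufficiently small $\alpha^*$, Lemma 2.1 gives

$$\|m'\|_\infty\le\Lambda,\qquad L\|x_3\|=O(\alpha^{12})\le(\alpha')^8.$$

Thus its hypotheses reproduce themselves as long as $\alpha_j\le\alpha^*$. Take $\bar\alpha=\alpha^*/2$.

If $\delta<1$, we may assume $\alpha_{j+1}\le\frac12(1+\delta)\alpha_j$. Then $\sum\alpha_j^2<\infty$, and (i) follows from $\alpha_{j+1}=\delta\alpha_j(1+O(\alpha_j^2))$.

Let $\delta\ge1$. From the second cycle on, $m=m^*+O(\alpha_j^2)$. Hence for $j\ge1$,

$$\alpha_{j+1}=\alpha_j\big(\delta-\Gamma(\delta)\alpha_j^2+O(\alpha_j^4)\big),\qquad \Gamma(\delta):=2\kappa^2\delta+\frac{\kappa(2-\delta)}{\delta^2}. \tag{3.2}$$

Note that $\Gamma(1)=10$. Put $\phi_q(\alpha)=\alpha(\delta-q\alpha^2)$. Choose $\alpha^*\le1/6$ and $\delta_1\le1+9(\alpha^*)^2$, with $\alpha^*$ so small that $\alpha_0/2\le\alpha_1\le\alpha^*$ and

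$$\phi_{11}(\alpha_j)\le\alpha_{j+1}\le\phi_9(\alpha_j)\qquad(j\ge1,\ \alpha_j\le\alpha^*).$$

Both functions are increasing and map $(0,\alpha^*]$ into itself. Their iterates converge monotonically to $\sqrt{(\delta-1)/q}$. Comparison gives $\alpha_j\le\alpha^*$ for all $j$, and also (iii).

For $\delta=1$ the comparison gives $\alpha_j\to0$. Then (3.2) yields $\alpha_{j+1}^{-2}=\alpha_j^{-2}+20+o(1)$, which proves (ii). ∎

**Theorem 3.1** *Let $0<\delta\le1$ and $0<c<1$. There is $\bar\alpha>0$ with the following property. Suppose that either $n=2$ and (3.1) holds, or $n\ge2$, $H_0=I$, $L=0$ and $0<\alpha_0\le\bar\alpha$. Then the run (2.1) never terminates, and*

$$t_{3j}>0>t_{3j+1},\,t_{3j+2},\qquad \|x_{k+1}\|\le c\|x_k\|,\qquad \|v_{k+1}\|\le c\|v_k\| \tag{3.3}$$

*for all $j$ and $k$. Moreover, $H_k\to I$ and $x_k\to0$ Q-superlinearly, with*

$$\log\|x_k\|=\begin{cases}-\frac29k^2\log(1/\delta)+O(k),&\delta<1,\\[2pt] -\frac23k\log k+O(k),&\delta=1.\end{cases}$$

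**Proof:** The second case reduces to the first by the invariance noted in Section 2. By Lemma 2.1, the ratios of successive norms in cycle $j$ are $O(\alpha_j)$, and so are the matrices $K_k$. Lemma 3.1 gives (3.3) and $\alpha_j\to0$, hence $H_k\to I$ and Q-superlinear convergence. By (2.5),

$$\log\|x_{3j}\|=4\sum_{i<j}\log\alpha_i+O(j).$$

This equals $2j^2\log\delta+O(j)$ in case (i) of Lemma 3.1, and $-2j\log j+O(j)$ in case (ii). The intermediate iterates change the logarithm by $O(j)$. ∎

Just above the threshold the cycle persists but superlinear convergence is lost. This regime is stable in every dimension.

**Theorem 3.2** *Let $0<c<1$. There are $\delta_1>1$ and $\bar\alpha>0$ with the following property. For $n\ge2$, $1<\delta\le\delta_1$ and $0<\underline\alpha<\bar\alpha$, there is $\bar\epsilon>0$ such that every run (2.1) with*

$$\underline\alpha\le\alpha_0\le\bar\alpha,\qquad \|H_0-I\|+L\|x_0\|\le\bar\epsilon$$

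*satisfies (3.3) and, for all large $j$,*

$$\frac{(\delta-1)^2}{125}\le\frac{\|x_{3j+3}\|}{\|x_{3j}\|}\le\frac{(\delta-1)^2}{80}. \tag{3.4}$$

*In particular, convergence is Q-linear and is not R-superlinear.*

**Proof:** First let $n=2$. By (2.5), the ratio in (3.4) is $\delta^3\alpha_j^4(1+O(\alpha_j^2))$. Lemma 3.1(iii) gives (3.4) when $\delta_1$ is close enough to one, and (3.3) follows as before.

For general $n$, we show that the components outside the current plane remain too small to affect this argument. At the start of a cycle, scale and rotate the last $n-1$ coordinates so that $x_0=(\alpha,1,0,\dots,0)$. Write

$$K_0=\begin{pmatrix}K(\alpha,m)&W^T\\W&C\end{pmatrix},\qquad \beta:=\|W^{(1)}\|+\|W^{(2)}\|/\alpha,$$

where $W^{(1)},W^{(2)}$ are the columns of $W$. Let $\varrho$ be the value of $L\|x_0\|$ before scaling. The scaled gradient errors in this cycle are $O(\varrho)$. After three steps, restore the normalization by the rotation of least angle, and mark the new data by primes.

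If $W=0$ and the errors vanish, the cycle is the planar one, with $W'=0$ and $C'=C$. No iterate of that cycle lies on the kink, and no denominator vanishes. Consider the compact range

$$\alpha_-:=\min\{\underline\alpha/2,\sqrt{(\delta-1)/11}\}\le\alpha\le\alpha^*,\qquad\|m\|_\infty\le\Lambda.$$

On this range the new data depend smoothly on the old data and the errors, provided that $W$, $C$ and the errors are small.

We estimate the derivative of $W'$ with respect to $W$, at $W=0$, $C=0$ and zero errors. Let $w_i$ be the component of $x_i$ outside the plane. To first order, (1.2) and (2.2) give

$$w_{i+1}=-W_iv_i,\qquad W_{i+1}y_i=0,\qquad W_{i+1}z=W_iz-\frac{y_i^TH_iz}{y_i^Ts_i}(w_{i+1}-w_i).$$

Here $w_0=0$, the quantities $v_i,s_i,y_i,H_i$ belong to the planar cycle, and $z\perp s_i$.

For $i=0,1,2$ take $z=(1,-\xi)$, $(\hat\alpha,1)$ and $(1,-\xi')$, respectively. By the proof of Lemma 2.1, the numerators $y_i^TH_iz$ are $O(\alpha)$, $O(\alpha^2)$ and $O(\alpha^5)$. The denominators have exact orders $1$, $\alpha^2$ and $\alpha^4$. We obtain in turn

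$$\begin{aligned}w_1&=O(\alpha\beta),& W_1&=(O(\beta),\,O(\alpha\beta)),\\ w_2&=O(\alpha\beta),& W_2&=(O(\alpha^2\beta),\,O(\alpha\beta)),\\ w_3&=O(\alpha^3\beta),& W_3&=(O(\alpha^2\beta),\,O(\alpha^3\beta)).\end{aligned}$$

Since $\|x_3\|$ has order $\alpha^4$, the final rotation has angle $O(\beta/\alpha)$. It changes $W_3$ by a term of that size times $(K_3^{21},K_3^{22})=(O(\alpha^3),O(\alpha^4))$. Hence, to first order, $\beta'=O(\alpha^2)\beta$, with a constant that does not depend on $\alpha_-$ or $n$. Reducing $\alpha^*$, we may assume that this factor is at most $1/4$.

By smoothness and compactness, for small $\beta+\|C\|+\varrho$ we have

$$\beta'\le\tfrac12\beta+N\varrho,\qquad \|C'\|\le\|C\|+N(\beta+\varrho),\qquad \varrho'\le\tfrac12\varrho, \tag{3.5}$$

where $N$ may depend on $\alpha_-$ and $n$. Also, $\alpha'$, $m'$ and the ratios (2.5) differ from their planar values by at most $N(\beta+\|C\|+\varrho)$.

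As long as (3.5) applies, $\beta$ and $\varrho$ in cycle $j$ are $O((j+1)2^{-j}\bar\epsilon)$, and therefore $\|C\|=O(\bar\epsilon)$. Choose $\bar\epsilon$ so small that the resulting differences from the planar values are below $\alpha_-^5$. Then (2.4) and (2.5) remain true, with their constants increased by a fixed amount that we may allow for in choosing $\alpha^*$ and $\delta_1$. The proof of Lemma 3.1 now keeps $\alpha_j$ in $[\alpha_-,\alpha^*]$ and $\|m\|_\infty\le\Lambda$. This closes the induction and gives (3.3) and (3.4). ∎

**Remark.** These runs are also produced by standard line searches. Suppose $v_k=G(x_k)=G_0(x_k)$ and $F(0)=0$. Then $2F(x)=G_0(x)^Tx$, and (3.3) gives

$$-v_k^Ts_k=(2+O(c))F(x_k),\qquad F(x_{k+1})=O(c^2)F(x_k),\qquad v_{k+1}^Ts_k=O(c)F(x_k).$$

So, for small $c$, every unit step satisfies the strong Wolfe conditions with any prescribed parameters $0<c_1<\frac12$ and $c_1<c_2<1$.

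We next apply the theorems to the method of Chen and Fukushima. It starts with $B_0=I$ and has parameters $c,\sigma\in(0,1)$ and $M\ge f(x_0)$. It accepts the first unit step if

$$f(x_1)\le f(x_0)-\sigma\|v_0\|^2/\mu. \tag{3.6}$$

It continues with unit steps as long as $\|v_k\|\le c\|v_{k-1}\|$ and $f(x_{k+1})\le M$.

**Corollary 3.1** *Let $n\ge2$, $\mu>1$ and*

$$f(t,u)=\frac{\mu}{2(\mu-1)}(t^2+\|u\|^2)+t_+.$$

*Run Algorithm 2.1 of [3] with the BFGS update, exact proximal points and no stopping test. There are $\mu_1>2$, depending on $c$, and $\bar\alpha>0$, depending on $c$ and $\mu$, such that the following holds whenever $0<t_0<1/\mu$ and $\alpha(x_0)\le\bar\alpha$. Convergence is Q-superlinear if $\mu\le2$, and only linear if $2<\mu\le\mu_1$.*

**Proof:** Direct calculation gives $G=G_0$ on $\{t\le1/\mu\}$, with $\delta=\mu-1$. Consider the unit-step run of Theorem 3.1 or 3.2. Lemma 2.1 gives $t_k\le t_0$ and $\|x_k\|\le\|x_0\|$. So the run stays in this region and $f(x_k)\le f(x_0)\le M$. The residual test is part of (3.3).

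Finally, $x_1=(-\delta t_0,0)$ and $\mu/(2(\mu-1))\ge2/\mu$. Hence

$$f(x_0)-f(x_1)\ge\frac2\mu(1-O(\alpha_0^2))\|v_0\|^2,$$

which implies (3.6) for small $\alpha_0$. ∎

In the superlinear case, $B_k\to I$ while $\partial G(x_{3j})=\{I+\delta e_1e_1^T\}$. Thus $\mathrm{dist}(B_k,\partial G(x_k))$ does not tend to zero, and $G$ is not differentiable at the solution. Neither Theorem 3.2 nor Theorem 3.3 of [3] covers these runs.

## 4 Exact line searches

In this section $v_k=G(x_k)$, and $\tau_k$ minimizes $F$ along the search direction.

**Lemma 4.1** *Let $F$ be differentiable and strongly convex on $\Re^2$, with minimizer $0$. Suppose $x_k,x_{k+1}\ne0$, and put*

$$\omega_k:=v_{k+1}^Tx_k-v_k^Tx_{k+1}.$$

*If $\omega_k=0$, then $x_{k+2}=0$. Otherwise $v_{k+2}$ is a positive multiple of $\omega_ky_k$.*

**Proof:** The line search gives $v_{k+1}^Ts_k=0$, so the secant equation gives $y_k^Ts_{k+1}=0$. Since also $v_{k+2}^Ts_{k+1}=0$, we have $v_{k+2}=\lambda y_k$ for some $\lambda$. Moreover,

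$$y_k^Tx_{k+2}=y_k^Tx_{k+1}=\omega_k.$$

Hence $v_{k+2}^Tx_{k+2}=\lambda\omega_k$. Both claims follow, because $G(x)^Tx>0$ for $x\ne0$. ∎

**Theorem 4.1** *Let $G=G_0$ with any $\delta>0$. Suppose that $n=2$ and $H_0$ is any symmetric positive definite matrix, or that $n\geq 2$ and $H_0=I$. Then BFGS with exact line searches reaches the solution in at most four steps.*

**Proof:** It suffices to treat $n=2$, and we may assume that the method has not yet terminated. Here

$$\omega_k=\delta\big((t_{k+1})_+t_k-(t_k)_+t_{k+1}\big).$$

If $t_kt_{k+1}\ge0$, then $\omega_k=0$ and $x_{k+2}=0$. If $t_kt_{k+1}<0$, then $\omega_k$ has the sign of $t_k$, while the first component of $y_k$ has the opposite sign. Lemma 4.1 then gives $t_{k+2}<0$. Thus, unless the method stops earlier, $t_2$ and $t_3$ are both negative, and $x_4=0$. ∎

With a second kink this fails for every $\delta>0$. Let $x_+$ denote the componentwise positive part, and consider

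$$F(x)=\tfrac12\|x\|^2+\tfrac\delta2\|x_+\|^2. \tag{4.1}$$

Up to a positive factor, this is the regularization of $\frac\nu2\|x\|^2$ restricted to the nonpositive orthant, with $\delta=\mu/\nu$. Near the origin it is also the regularization of $\frac\nu2\|x\|^2+\|x_+\|_1$, up to the same factor.

**Theorem 4.2** *Apply BFGS with exact line searches to (4.1), with any $\delta>0$ and $H_0$ a positive multiple of $I$. If $x_0$ has a positive and a negative coordinate, then the run never terminates, and*

$$F(x_{2j+2})\le\Big(\frac{\delta}{1+\delta}\Big)^2F(x_{2j}),\qquad \inf_k\frac{\|x_{k+1}\|}{\|x_k\|}>0.$$

**Proof:** The normalized positive and negative parts of $x_0$ form an orthonormal basis of a plane that $G$ maps into itself. The run stays in this plane, and $F$ has the form (4.1) in this basis. So we may take $n=2$. Put $\theta=1/(1+\delta)$ and $\zeta=1-\theta$.

We claim that, after a positive scaling and possibly an exchange of coordinates,

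$$x_{2j}=(\theta\lambda r,-1),\qquad x_{2j+1}=-\gamma(1,r), \tag{4.2}$$

where $\gamma>0$, $r=r_j>0$, $\lambda=\lambda_j\ge1$ and $1-\theta\lambda\ge\theta\zeta$. In this situation $v_{2j}=(\lambda r,-1)$ and $v_{2j+1}=x_{2j+1}$, so the line search condition reads

$$\gamma=\frac{r(1-\theta\lambda)}{1+r^2}. \tag{4.3}$$

For $j=0$ take $\lambda=1$. The point defined by (4.2) and (4.3) lies on the steepest descent line, and its gradient is orthogonal to that line. It is therefore $x_1$.

Assume (4.2), and put

$$D=1+\zeta\lambda+\lambda r^2,\qquad w=\frac{1+\theta\lambda r^2}{D}.$$

Then

$$w-\theta=\frac{\zeta(1-\theta\lambda)}D>0,\qquad 1-w=\frac{\zeta\lambda(1+r^2)}D\ge\frac\zeta2. \tag{4.4}$$

We have $\omega_{2j}=\zeta\gamma\lambda r>0$, and $y_{2j}$ is a positive multiple of $(-1,w/r)$. Lemma 4.1 and the line search give

$$x_{2j+2}=\rho\,(-1,\theta w/r),\qquad \rho=\frac{\gamma(1-w)}{1+\theta w^2/r^2}\in(0,\gamma). \tag{4.5}$$

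Next, $\omega_{2j+1}=-\zeta\gamma\rho w<0$, and $y_{2j+1}=(\gamma-\rho,\ \gamma r+\rho w/r)$ has positive entries. Thus $x_{2j+3}=v_{2j+3}$ is a negative multiple of $y_{2j+1}$. After exchanging coordinates we recover (4.2), with

$$\lambda_{j+1}=1+\frac{\zeta w(1-w)}{r^2+\theta w},\qquad r_jr_{j+1}=\frac{w}{\lambda_{j+1}}. \tag{4.6}$$

Finally,

$$1-\theta\lambda_{j+1}=\zeta\,\frac{r^2+\theta w^2}{r^2+\theta w}\ge\zeta\theta.$$

This proves the claim, so the run never terminates. The upper bound follows from $2F(x_{2j})\ge1$ and $2F(x_{2j+1})=\gamma^2(1+r^2)\le\zeta^2$.

By (4.3)–(4.5), the lower bound holds if $r_j$ stays in a compact subset of $(0,\infty)$. By (4.6), $\theta^2<r_jr_{j+1}<1$. It is therefore enough to bound $r_j$ away from zero. Rearranging (4.6) gives

$$r_jr_{j+1}-\theta=\frac{\zeta\,[\,r^2(1-\theta\lambda)-\theta w(\lambda-1+\zeta\lambda r^2)\,]}{D\,(r^2+w-\zeta w^2)}. \tag{4.7}$$

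Let $j\ge1$ and suppose that $r=r_j$ is small. Then $r_{j\pm1}$ have order $1/r$, so (4.4) gives $w_{j\pm1}=\theta+O(r^2)$. From (4.6) and the definition of $w$ we obtain successively

$$r_{j-1}r=\theta+O(r^2),\qquad \lambda_j=1+\frac{\zeta^2}{\theta}r^2+O(r^4),$$

$$w_j=\frac1{1+\zeta}+O(r^2),\qquad \theta\lambda_{j+1}=\frac1{1+\zeta}+O(r^2).$$

Substitution in (4.7), at the indices $j$ and $j+1$, yields

$$r_jr_{j+1}=\theta+\zeta^3r^2+O(r^4),\qquad r_{j+1}r_{j+2}=\theta+\frac{\zeta^3}{\theta}r^2+O(r^4).$$

The constants depend only on $\delta$. Since $\theta<1$, there is $\bar r>0$ such that $r_j\le\bar r$ implies $r_{j+2}>r_j$. In all cases $r_{j+2}>\theta^2r_j$. Hence $r_j\ge\min\{r_0,r_1,r_2,\theta^2\bar r\}$ for every $j$. ∎

## 5 Concluding remarks

Differentiability of the Moreau-Yosida gradient is not necessary for a BFGS run to converge Q-superlinearly, even when the run keeps crossing the kink. Semismoothness is not sufficient, even for a strongly convex quadratic problem with one degenerate constraint. For unit steps near the kink, the two behaviors meet at $\delta=1$, which by Proposition 2.1 is a condition on the proximal parameter. Theorem 4.2 shows that with two degenerate constraints and exact line searches, linear convergence occurs for every value of that parameter.

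The unit-step results concern starting points in a sector and initial matrices at or near $A$. We have not classified other runs, and we have not computed $\delta_1$. For $\delta>\delta_1$, Lemma 2.1 still shows that small tilts are amplified, but it does not determine where the run goes. We also do not know whether the superlinear behavior survives general perturbations of $B_0$ when $n\ge3$, or whether finite termination with one kink holds for all initial matrices in those dimensions.
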